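\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Real Spectral Factorization in Two Variables Is Hard,\\ Even Given a Complex Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a real polynomial Gramian has a complex spectral factor with $d$ rows, then stacking real and imaginary parts gives a real factor with $2d$ rows. In one variable $d+1$ rows always suffice, and a determinant tells whether $d$ do. We show that neither improvement extends to two variables. Given a $3\times 3$ complex polynomial matrix $X(s,t)$ of arbitrary degree with a real Gramian, it is NP-hard to tell whether three real rows suffice or all six are needed. If the size may grow instead of the degree, deciding whether a real spectral factor exists is complete for the existential theory of the reals, already for $X=I+i(sW_1+tW_2)$ with $W_1,W_2$ real symmetric. For rank at most two, existence is still decided by scalar polynomials.
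\end{abstract}

\section{Introduction}

Matrix spectral factorization goes back to the prediction theory of Wiener and Masani \cite{WM}. Tabaghi and Dokmani\'c \cite{TD} asked when a real polynomial Gramian $G(t)$ of rank $d$ has a \emph{real} spectral factor. They described the complex factors by a block-Toeplitz system with symmetric parameters, and proposed to read the answer from such a factor. In one variable the question has a complete answer. Hanselka and Sinn \cite{HS} showed that a real factor exists exactly when a determinant is a square, and Gift and Woerdeman \cite{GW} gave a constructive proof. One additional row always suffices \cite{BPSV,HS}.

In two variables a complex factor need not exist; Geronimo and Woerdeman \cite{GeW} determined when a scalar trigonometric polynomial has a stable one. The determinant test also fails, even for determinant one, by work of Parimala \cite{Par}. These results leave open the approach of \cite{TD}: once a complex factor is in hand, can it be used to decide whether there is a real one, or at least to find the number of real rows approximately?

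In this paper we show that neither can be done in polynomial time unless $\mathrm{P}=\mathrm{NP}$. A complex factor determines the least number of real rows within a factor of two. Our first theorem says that any better ratio is NP-hard to achieve, already for diagonal Gramians of rank three. Our second theorem concerns complex factors of degree one. It realizes the configuration space of any connected planar linkage with at least three joints as a set of real spectral factors, so that the existence problem is $\exists\R$-complete. Low-rank positive semidefinite completion is known to be hard \cite{ELV}, but there entries are missing, whereas here the whole Gramian is known. We are not aware of an earlier hardness result for real spectral factorization with a complex factor given.

The question in \cite{TD} arose in the localization of moving points from their distances \cite{TDV}, where the number of real rows is the dimension of the ambient space. In those terms, our first theorem is about four points whose positions depend on two parameters. They are given by polynomials in $\R^6$, and the same distances are realized by smooth rational functions in $\R^3$. It is NP-hard to tell whether polynomials can realize these distances in $\R^3$, or not even in $\R^5$.

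\subsection{Notation}

We write $\R^{d\times N}[x]$ and $\C^{d\times N}[x]$ for polynomial matrices in real variables $x=(x_1,\dots,x_n)$, and use $x=(s,t)$ when $n=2$. Conjugation, $\re$ and $\im$ act on coefficients, $X^H=\bar X^T$, and $|\lambda|^2=\lambda\bar\lambda$. The unit circle is $\T$.

A \emph{Gramian} is a symmetric $G\in\R^{N\times N}[x]$ that is positive semidefinite on $\R^n$. Its rank $d$ is taken over $\R(x)$. A \emph{spectral factor} is an $X\in\C^{d\times N}[x]$ with $X^HX=G$. We denote by $r(G)$ the least number of rows of a real polynomial matrix $Y$ with $Y^TY=G$. Thus $G$ has a real spectral factor if and only if $r(G)=d$.

Inputs to algorithms are dense lists of coefficients in $\Q(i)$, written in binary. The class $\exists\R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations with integer coefficients.

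\section{Existence of real spectral factorization}

We will refer to the following known facts.

\begin{itemize}
\item Fact 1: If $n=1$, every Gramian has a complex spectral factor, and $r(G)\le d+1$ \cite{BPSV,HS}.
\item Fact 2: If $n=1$, then $r(G)=d$ if and only if a nonzero principal $d\times d$ minor of $G$ is a square in $\R[t]$ \cite[Corollary 2.7]{HS}.
\item Fact 3: Leading terms do not cancel in a real sum of squares. Hence a real $Y$ has at most half the degree of $Y^TY$, in total and in each variable. In particular, a real polynomial vector of constant length is constant.
\item Fact 4: If $\lambda\in\C(x)$ and $|\lambda|^2$ is a polynomial, then $|\lambda|^2=|\mu|^2$ for some $\mu\in\C[x]$ \cite[Lemma 3.4]{HS}.
\item Fact 5: If two matrices of the same size over $\R(x)$ have the same invertible Gram matrix, then an orthogonal matrix over $\R(x)$ carries one to the other. This is Witt's extension theorem \cite{Lam}.
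\end{itemize}

Facts 1 and 2 reduce to the case $N=d$ by a unimodular congruence that splits off the kernel of $G$. We do not use the uniqueness of spectral factors asserted in \cite{TD}, which requires further hypotheses. For instance, $(1+t^2)I_2$ has the inequivalent factors $(1+it)I_2$ and $\left[\begin{smallmatrix}1&-t\\ t&1\end{smallmatrix}\right]$.

\subsection{Differences between one and two variables}

If $X$ is a spectral factor of a Gramian $G$, then $G=(\re X)^T\re X+(\im X)^T\im X$. In any number of variables we therefore have
\begin{equation}\label{eq:trivial}
d\le r(G)\le 2d .
\end{equation}
The simplest matrices with real Gramians are of the kind produced in \cite{TD}, where the imaginary part is a symmetric multiple of the real part:
\begin{equation}\label{eq:pencil}
X=I+iW,\qquad W=sW_1+tW_2,\qquad G=X^HX=I+W^2,
\end{equation}
with $W_1,W_2$ real symmetric. Fact 2 already fails for these. For $W=\left[\begin{smallmatrix}s&t\\ t&-s\end{smallmatrix}\right]$ we get $G=(1+s^2+t^2)I_2$. Its determinant is a square, but $1+s^2+t^2$ is irreducible over $\C$ and so is not a sum of two squares. This obstruction rules out rational factors as well. The Gramians in our theorems all have real rational $d\times d$ factors, so no obstruction of this kind applies to them.

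\section{Main results}

We study the following problem:
\begin{align*}
&\text{given} && X\in\C^{d\times N}[s,t]\text{ of rank $d$ such that } G=X^HX \text{ is real},\\
&\text{find} && \text{the least number of rows of a real polynomial matrix } Y\\
&\text{such that} && Y^TY=G.
\end{align*}
We first record that for rank at most two a scalar test survives. The argument is elementary, and we include it to show where hardness can begin.

\begin{lemma}\label{lem:small}
Let $G$ be a Gramian of rank $d\in\{1,2\}$ in any number of variables. Let $\Delta$ be a nonzero principal $d\times d$ minor and $a$ a nonzero diagonal entry. Then $r(G)=d$ if and only if $\Delta$ is a square and $a$ is a sum of $d$ squares in $\R[x]$.
\end{lemma}

\begin{proof}
Necessity is clear. If $d=1$ and $a=G_{11}=y^2$, the row with entries $G_{1k}/y$ is a factor. These entries are polynomials because their squares $G_{kk}$ are.

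Let $d=2$. Over $\R(x)$, the nondegenerate part of $G$ represents $a$ and has square determinant. It is thus congruent to $aI_2$, and hence to $I_2$. This gives $G_{jk}=\re(\bar\zeta_j\zeta_k)$ for some $\zeta\in\C(x)^N$. Each $\bar\zeta_j\zeta_k$ is a root of the monic polynomial $T^2-2G_{jk}T+G_{jj}G_{kk}$, so it lies in $\C[x]$. Write $\zeta=\lambda p$, where $p$ is a polynomial vector whose entries have no common factor. The products $\bar p_jp_k$ have no common factor either, so $|\lambda|^2$ is a polynomial. With $\mu$ from Fact 4, the real and imaginary parts of $\mu p^T$ are the rows of a real factor.
\end{proof}

For rank three, it is hard even to distinguish the two ends of \eqref{eq:trivial}. A $3$-uniform hypergraph is \emph{$2$-colorable} if its vertices can be given signs so that every edge contains both signs. Deciding this is NP-complete \cite{Lov}. The following theorem is proved in Appendix \ref{app:gap}.

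\begin{theorem}\label{thm:gap}
From a $3$-uniform hypergraph one can compute in polynomial time a matrix $X\in\C^{3\times3}[s,t]$ with Gaussian integer coefficients, such that $G=X^HX$ is real, diagonal and of rank three, and
\[
r(G)=\begin{cases}3&\text{if the hypergraph is $2$-colorable},\\ 6&\text{otherwise}.\end{cases}
\]
In both cases $G=Z^TZ$ for a real rational $3\times3$ matrix $Z$ with no poles in $\R^2$. Consequently, given a complex spectral factor in two variables, it is NP-hard to approximate $r(G)$ within any factor smaller than $2$.
\end{theorem}

\begin{remark}
By \eqref{eq:trivial}, the constant $2$ is optimal. The Fano plane is not $2$-colorable, so it gives an explicit Gramian with $r(G)=6$, without any complexity assumption. Fact 3 gives $r(G\oplus I_k\oplus 0)=r(G)+k$, so the existence of a real spectral factor is NP-hard for all fixed $N\ge d\ge3$. These are worst-case statements, and do not bear on the conjecture in \cite{TD} about typical Gramians.
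\end{remark}

The degree of $X$ in Theorem \ref{thm:gap} grows with the hypergraph. Our second result keeps the degree at its smallest nontrivial value and lets the size grow. For $G$ as in \eqref{eq:pencil}, every real spectral factor is orthogonal at the origin. We remove the orthogonal ambiguity by setting
\[
\mathcal F(G):=\{Y\in\R^{d\times d}[s,t]\ :\ Y^TY=G,\ Y(0,0)=I\}.
\]

\begin{theorem}\label{thm:pencil}
Let $\A\subseteq\C^m$ be a subspace of dimension at least two that contains a vector $\eta$ with no zero entry. There are real symmetric matrices $W_1,W_2$ of size $d=12m$ such that the Gramian \eqref{eq:pencil} has the following properties.
\begin{enumerate}
\item $\mathcal F(G)$ is the image of $\A\cap\T^m$ under an injective real affine map.
\item If $\A\cap\T^m$ is empty, then $r(G)\ge d+3$.
\end{enumerate}
If $\eta$ and a basis of $\A$ are given over $\Q(i)$, then $W_1,W_2$ are rational and computable in polynomial time.
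\end{theorem}

The proof is in Appendix \ref{app:pencil}. The sets $\A\cap\T^m$ include configuration spaces of planar linkages, which lets us transfer two known theorems.

\begin{corollary}\label{cor:etr}
For each $k\in\{0,1,2\}$, deciding whether a Gramian \eqref{eq:pencil} with given rational $W_1,W_2$ satisfies $r(G)\le d+k$ is $\exists\R$-complete. Moreover, for every nonempty compact real algebraic set $S$ there are real symmetric $W_1,W_2$ such that $\mathcal F(G)$ is homeomorphic to a nonempty finite disjoint union of copies of $\T\times S$.
\end{corollary}

\begin{proof}
A linkage is a graph with positive edge lengths $\ell_{uv}$. A planar realization is a choice of points $p_u\in\C$, not necessarily distinct, with $|p_u-p_v|=\ell_{uv}$ on every edge. For a connected linkage with at least three vertices and $m$ oriented edges, put
\[
\A=\big\{\big((p_u-p_v)/\ell_{uv}\big)_{uv}\ :\ p_u\in\C\big\}.
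\]
Then $\dim\A\ge2$, distinct integers $p_u$ give a vector $\eta$, and $\A\cap\T^m$ is the set of realizations up to translation.

Schaefer \cite{Sch} proved that planar realizability is $\exists\R$-complete, even with unit lengths. Adding bridges and pendant edges does not affect realizability, so Theorem \ref{thm:pencil} gives hardness. By Fact 3, the equation $Y^TY=G$ is a quadratic system of polynomial size in the coefficients of $Y$, which gives membership in $\exists\R$.

Kapovich and Millson \cite[Theorem B]{KM} constructed a linkage whose realizations with one edge pinned form a finite disjoint union of copies of $S$. Compactness forces this linkage to be connected. If it has only two vertices, then $S$ is a point and we use an equilateral triangle instead. Letting the pinned edge rotate contributes the factor $\T$.
\end{proof}

\section{A Conjecture about Quadratic Gram Matrices}

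Theorem \ref{thm:gap} gives a multiplicative gap at growing degree, while Theorem \ref{thm:pencil} gives only an additive gap at degree one. In both proofs the extra rows are controlled by Lemma \ref{lem:key}, which treats the orthogonal complement of a factor as a complex line. It says nothing about three or more extra rows. We expect the following to hold, but have not proved it.

\begin{conjecture}
There is an $\varepsilon>0$ such that, for Gramians \eqref{eq:pencil} with given rational $W_1,W_2$, it is NP-hard to distinguish $r(G)=d$ from $r(G)\ge(1+\varepsilon)d$.
\end{conjecture}

\section{Conclusion}

Scalar tests decide the existence of a real spectral factor in one variable and for rank at most two, and constant Gramians always have one. In two variables the problem is hard at rank three, and also at degree one, even when a complex factor is supplied. Unless $\mathrm P=\mathrm{NP}$, no extension of the representation in \cite{TD} to two variables can therefore give a polynomial-time test for real factors, or a better worst-case approximation ratio than stacking real and imaginary parts.

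\appendix

\section{Key technical lemma}

Both proofs use the following description of factors with two extra rows. It also covers factors with fewer rows, which can be padded with zeros.

\begin{lemma}\label{lem:key}
Let $G$ be a $d\times d$ Gramian with $G=Z^TZ$ for an invertible $Z\in\R(x)^{d\times d}$, and let $\delta\ne0$ be a polynomial such that $\delta G^{-1}$ is polynomial. Suppose $Y\in\R^{(d+2)\times d}[x]$ and $Y^TY=G$. Then there are $h_1,h_2\in\R^{d+2}[x]$, orthogonal to each other and to the columns of $Y$, such that
\[
|h_1|^2=|h_2|^2=\pi,\qquad \pi=|\mu|^2\ \text{ for some }\mu\in\C[x],\qquad \pi\mid\delta .
\]
If $\pi$ is constant, then $r(G)=d$.
\end{lemma}

\begin{proof}
By Fact 5, an orthogonal matrix over $\R(x)$ carries $\left[\begin{smallmatrix}Z\\0\end{smallmatrix}\right]$ to $Y$. Its last two columns $e_1,e_2$ are orthonormal and orthogonal to $Y$. Choose $\lambda\in\C(x)$ so that $h=\lambda(e_1+ie_2)$ is a polynomial vector whose entries have no common factor, and write $h=h_1+ih_2$. Since $h^Th=0$ and $h^Hh=2|\lambda|^2$, the vectors $h_1,h_2$ are orthogonal with common squared length $\pi=|\lambda|^2$. Fact 4 supplies $\mu$.

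Computing the projection onto the span of $h_1,h_2$ in two ways gives
\[
h\bar h^T+\bar hh^T=2\pi\,(I-YG^{-1}Y^T).
\]
Thus $\pi$ divides every entry of $\delta(h\bar h^T+\bar hh^T)$. Modulo any prime of $\C[x]$, both $h$ and $\bar h$ are nonzero. So is $h\bar h^T+\bar hh^T$, because its quadratic form is twice a product of two nonzero linear forms over a domain. Hence $\pi\mid\delta$.

If $\pi$ is constant, then $h_1,h_2$ are constant by Fact 3. The columns of $Y$ then lie in a fixed $d$-dimensional subspace, so $r(G)=d$.
\end{proof}

A real polynomial that is irreducible over $\C$ and divides $\mu\bar\mu$ must divide it twice. When $\delta$ is squarefree, no such polynomial divides $\pi$.

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Each vertex will correspond to a polynomial that splits into two conjugate factors in a quadratic extension ring. A real spectral factor has to select one factor from each pair. The factors have poles attached to the edges, and enough of these poles cancel exactly when the selection is a $2$-coloring.

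\paragraph{The construction.}
Let the hypergraph have vertices $1,\dots,m$ and edges $E_1,\dots,E_\ell$. Define
\[
c=\prod_{j=1}^{\ell}(t^2+j^2),\qquad \nu_k=t-k+i,\qquad
\omega_k=\nu_k\prod_{j:\,k\in E_j}\frac{t-ij}{t+ij},\qquad b_k=\im(c\,\omega_k).
\]
Here $c\,\omega_k\in\mathbb Z[i][t]$, so $b_k\in\mathbb Z[t]$. Put
\[
f=s+ic,\qquad g_0=s^2+c^2,\qquad g_k=|\nu_k|^2s^2+b_k^2,\qquad g=g_1\cdots g_m .
\]
The matrices $Q_k=\left[\begin{smallmatrix}s\nu_k&-b_k\\ b_k&s\bar\nu_k\end{smallmatrix}\right]$ satisfy $Q_k^HQ_k=g_kI_2$. We take
\[
X=\begin{bmatrix}1&0\\0&Q_1\cdots Q_m\end{bmatrix}\diag(f,1,f),
\qquad G=X^HX=\diag(g_0,\,g,\,g_0g).
\]
The degrees and the bit lengths of the coefficients are polynomial in $m$ and $\ell$.

At $t=k-i$ we have $c\,\omega_k=0$ and $c\,\bar\omega_k\ne0$, so the real polynomial $b_k$ is coprime to $|\nu_k|^2$. Also, $|\nu_k|^2$ is not a square in $\C(t)$. Hence $g_k$ is irreducible in $\C(t)[s]$ and in $\C[s,t]$. The coefficients of $s^2$ show that no two of $g_1,\dots,g_m$ are proportional. In particular $g_0g=f\bar f g_1\cdots g_m$ is squarefree.

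We work in the ring $\mathcal R=\R(t)[s][y]/(y^2+g_0)$. Its elements are uniquely of the form $\beta+\rho y$ with $\beta,\rho\in\R(t)[s]$, and the norm $\mathcal N(\beta+\rho y)=\beta^2+g_0\rho^2$ is multiplicative. For $\sigma\in\C(t)$ let
\[
\phi(\sigma)=s\re\sigma+y\im\sigma .
\]
Then $\phi(\omega_k)\phi(\bar\omega_k)=g_k$, and both factors have norm $g_k$. Given signs $\epsilon\in\{\pm1\}^m$, let $\sigma_k=\omega_k$ if $\epsilon_k=1$ and $\sigma_k=\bar\omega_k$ otherwise, and put
\[
F_\epsilon=c\prod_{k=1}^m\phi(\sigma_k),\qquad \chi_j=\sum_{k\in E_j}\epsilon_k .
\]
The signs form a $2$-coloring exactly when every $\chi_j=\pm1$. For any signs, the coefficients of $F_\epsilon=\beta+\rho y$ solve
\begin{equation}\label{eq:norm}
\beta^2+g_0\rho^2=c^2g .
\end{equation}

Identify $\R^3$ with $\R\oplus\C$. For $\gamma\in\C[t]$ with $|\gamma|^2=c^2$, set
\begin{equation}\label{eq:uvw}
u=(s,\ \bar\gamma),\qquad v=\Big(\rho,\ \frac{i(\beta+is\rho)}{\gamma}\Big),\qquad w=u\times v .
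\end{equation}
Then $|u|^2=g_0$ and $u^Tv=s\rho+\re(i\beta-s\rho)=0$, while \eqref{eq:norm} gives $|v|^2=g$. So $[u\ v\ w]$ is a real rational factor of $G$. It has poles only at roots of $c$, none of which is real. With $\gamma=c$ and any signs, this gives the matrix $Z$ in the theorem.

\paragraph{A coloring gives three rows.}
Suppose every $\chi_j=\pm1$, and take $\gamma=\prod_j(t-ij\chi_j)^2$. We show that \eqref{eq:uvw} has no pole at a root $t_0=\pm ij$ of $c$. Let $\mathcal O\subset\C(t)$ be the ring of functions with no pole at $t_0$, and let $\mathcal R_0=\mathcal O[s][y]/(y^2+g_0)$. With $\xi_\pm=s\mp iy$ we have
\[
2\phi(\sigma)=\sigma\xi_++\bar\sigma\xi_-,\qquad \xi_+\xi_-=-c^2 .
\]
If $k\notin E_j$, then $\phi(\sigma_k)\in\mathcal R_0$. If $k\in E_j$, one of $\sigma_k,\bar\sigma_k$ has a simple zero at $t_0$ and the other has a simple pole. Call the three functions $\sigma_k$ with $k\in E_j$ by the names $\sigma,\sigma',\sigma''$, where the first two belong to opposite signs and the third to the sign $\chi_j$. Then
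\[
4\phi(\sigma)\phi(\sigma')=\sigma\sigma'\xi_+^2+\bar\sigma\bar\sigma'\xi_-^2-c^2(\sigma\bar\sigma'+\bar\sigma\sigma')
\quad\text{and}\quad
2c\,\phi(\sigma'')=c\sigma''\xi_++c\bar\sigma''\xi_-
\]
both lie in $\mathcal R_0$. Hence $F_\epsilon\in\mathcal R_0$, that is, $\beta,\rho\in\mathcal O[s]$.

The polynomial $\gamma$ vanishes at $t_0$ only when $t_0=ij\chi_j$, and then to order two. In that case $c\sigma''$ also vanishes to order two. The substitution $y\mapsto is$ is a ring homomorphism $\mathcal R_0\to\mathcal O[s]/(c^2)$. It kills $\xi_-$ and $c\sigma''$, hence $c\,\phi(\sigma'')$, and hence $F_\epsilon$. So $(t-t_0)^2$ divides $\beta+is\rho$. This shows that $u,v,w$ are polynomial and $r(G)=3$.

\paragraph{Five rows give a polynomial solution of \eqref{eq:norm}.}
Suppose $r(G)\le5$, and now let $u,v,w$ be the columns of any real polynomial factor with five rows. Apply Lemma \ref{lem:key} with $\delta=g_0g$. None of $g_1,\dots,g_m$ divides $\pi$, so after scaling $\pi=1$ or $\pi=g_0$. In each case we find a real polynomial vector $e$ in the $\R(s,t)$-span of $v$ and $w$ with $|e|^2=c^2$.

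If $\pi=1$, we may assume that the factor has three rows. By Fact 3, $u$ has degree one in $s$ and its coefficient of $s$ is a constant unit vector. After a constant rotation, $|u|^2=g_0$ gives $u=(s,u_2(t),u_3(t))$ with $u_2^2+u_3^2=c^2$. We take $e=(0,-u_3,u_2)$.

If $\pi=g_0$, the matrix $[u\ h_1\ h_2]$ has Gramian $(s^2+c^2)I_3$. By the same reasoning, after a constant rotation,
\[
[u\ h_1\ h_2]=\begin{bmatrix}sI_3+K(t)\\ L(t)\end{bmatrix},\qquad K^T=-K,\qquad K^TK+L^TL=c^2I_3,
\]
where $L$ is $2\times3$. Let $K$ be the cross product with $a\in\R^3[t]$. Then $L^TL=(c^2-|a|^2)I_3+aa^T$. This matrix is singular and has determinant $c^2(c^2-|a|^2)^2$. Hence $|a|^2=c^2$ and $L^TL=aa^T$. It follows that $L=la^T/c$, where $l=La/c$. Since $ll^T=LL^T$, the vector $l$ is polynomial, and taking traces gives $|l|^2=c^2$. We take $e=(0,0,0,-l_2,l_1)$, which is orthogonal to $u,h_1,h_2$.

Expanding $e$ in the orthogonal vectors $v,w$ gives
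\[
c^2g=(e^Tv)^2+(e^Tw)^2/g_0 .
\]
As $g_0$ is squarefree, it divides $e^Tw$. So $\beta=e^Tv$ and $\rho=e^Tw/g_0$ solve \eqref{eq:norm} in $\R[s,t]$.

\paragraph{A polynomial solution gives a coloring.}
We first show that every solution $F=\beta+\rho y\in\mathcal R$ of \eqref{eq:norm} equals $\pm F_\epsilon$ for some signs. The argument is Euler's descent for sums of two squares. Suppose $g_k\mid\mathcal N(F)$ in $\R(t)[s]$, and write $\phi(\omega_k)=p+qy$. The coefficients of $y$ in $F(p-qy)$ and $F(p+qy)$ have product
\[
(\rho p-\beta q)(\rho p+\beta q)=\rho^2g_k-q^2\mathcal N(F).
\]
Since $g_k$ is prime, for one choice of sign we have $F(p\mp qy)=A+By$ with $g_k\mid B$. From $A^2+g_0B^2=g_k\mathcal N(F)$ we also get $g_k\mid A$. Thus $F=F'(p\pm qy)$, where $F'=(A+By)/g_k\in\mathcal R$ has norm $\mathcal N(F)/g_k$. After doing this for $k=1,\dots,m$, we are left with an element of norm $c^2$. By Fact 3, applied to degrees in $s$, that element is $\pm c$.

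The terms of top degree in $s,y$ of $F_\epsilon$ are unchanged if the relation $y^2=-s^2-c^2$ is replaced by $y^2=-s^2$. The coefficient of $s^m$ in $\beta+is\rho$ is therefore $\pm c\,\sigma_1\cdots\sigma_m$. This function has order $1+\chi_j$ at $t=ij$ and order $1-\chi_j$ at $t=-ij$. If $\beta$ and $\rho$ are polynomials, both orders are nonnegative, so $\epsilon$ is a $2$-coloring.

We have shown that a coloring gives $r(G)=3$, and that $r(G)\le5$ gives a coloring. Together with \eqref{eq:trivial}, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:pencil}}\label{app:pencil}

By Fact 3 and comparison of degrees, the elements of $\mathcal F(G)$ are the matrices $I+K$ with $K=sK_1+tK_2$ real and
\begin{equation}\label{eq:skew}
K^T=-K,\qquad K^2=-W^2 .
\end{equation}
We build $W$ so that $W^2$ is diagonal in a frame that rotates with the direction of $(s,t)$. In that frame a solution of \eqref{eq:skew} will turn out to be a list of phases. It is linear in $s,t$ in the fixed frame exactly when the list belongs to $\A$.

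\paragraph{The construction.}
Let $(a_1,a_2,a_3)=(1,-2,3)$ and $(\mu_1,\mu_2,\mu_3)=(5,4,1)$. These numbers satisfy
\begin{equation}\label{eq:weights}
\sum_l\mu_la_l=0,\qquad \sum_l\mu_la_l^3=0,\qquad (\mu_la_l^2)_l=(5,16,9).
\end{equation}
Put $\kappa=\max_k|\eta_k|/\min_k|\eta_k|$, and let $b$ be the least positive integer with $b^2\ge16\kappa$. We index the coordinates of $V=\C^{3m}$ by $j=(k,l)$, with $1\le k\le m$ and $1\le l\le3$, and set
\[
\alpha_j=b^ka_l,\qquad \mu_j=\mu_l,\qquad D=\diag(\alpha_j),\qquad \langle u,v\rangle=\sum_j\mu_j\bar u_jv_j .
\]
The numbers $\alpha_j^2$ are distinct because $b\ge4$. With the inner product $\re\langle\cdot,\cdot\rangle$, the space $V\oplus V$ is Euclidean of dimension $12m$, and transposes refer to this inner product. If $e_j$ are the coordinate vectors and $(\xi_1,\xi_2,\xi_3)=(2+i,2,1)$, then the vectors $e_j/\xi_l$ and $ie_j/\xi_l$ form a real orthonormal basis of $V$ with entries in $\Q(i)$. Operators become real matrices in this basis.

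For $\theta\in\C^m$ define $\tilde\theta\in V$ by $\tilde\theta_{(k,l)}=\theta_k$. Let
\[
\A_1=\{D\tilde\theta:\theta\in\A\},\qquad \A_2=\C\mathbf 1,
\]
where $\mathbf 1$ is the all-ones vector. For $\nu=1,2$, let $\Pi_\nu$ be the orthogonal projection onto $\A_\nu$, and let $\Pi_\nu^\perp=I-\Pi_\nu$. Let $C$ be coordinatewise conjugation. The first two identities in \eqref{eq:weights} give $\langle u,DCv\rangle=0$ for $u,v\in\A_\nu$, that is, $\Pi_\nu DC\Pi_\nu=0$.

Write $z=s+it$. For $z\ne0$ the operator $B_\nu=(z/\bar z)\Pi_\nu+\Pi_\nu^\perp$ is orthogonal, and $zDC$ is symmetric with square $|z|^2D^2$. Hence
\[
W^{(\nu)}=B_\nu^{-1}(zDC)B_\nu
=\bar z\,(\Pi_\nu DC\Pi_\nu^\perp+\Pi_\nu^\perp DC\Pi_\nu)+z\,\Pi_\nu^\perp DC\Pi_\nu^\perp
\]
is symmetric and linear in $s,t$. We take $W=W^{(1)}\oplus W^{(2)}$. With $B=B_1\oplus B_2$,
\begin{equation}\label{eq:square}
W^2=|z|^2B^{-1}(D^2\oplus D^2)B .
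\end{equation}
If the data lie in $\Q(i)$, then $W_1,W_2$ are rational, and they are obtained in polynomial time by linear algebra.

\paragraph{Phases give factors.}
For $\theta\in\C^m$ let $\Theta=\diag(D\tilde\theta)$, and put
\[
T_\theta=zB_1^{-1}\Theta B_2,\qquad K_\theta=\begin{bmatrix}0&T_\theta\\-T_\theta^T&0\end{bmatrix}.
\]
The map $\theta\mapsto K_\theta$ is real linear and injective. If $\theta\in\T^m$, then \eqref{eq:square} shows that $K_\theta$ satisfies \eqref{eq:skew}, so $I+K_\theta$ is a real rational factor of $G$. Expanding,
\[
T_\theta=z\,(\Pi_1\Theta\Pi_2+\Pi_1^\perp\Theta\Pi_2^\perp)+\bar z\,\Pi_1\Theta\Pi_2^\perp+\frac{z^2}{\bar z}\,\Pi_1^\perp\Theta\Pi_2 .
\]
The last term vanishes when $\theta\in\A$, because $\Theta\mathbf 1=D\tilde\theta$. So $I+K_\theta\in\mathcal F(G)$ for every $\theta\in\A\cap\T^m$.

\paragraph{There are no other factors.}
We need two observations about a complex diagonal matrix $\Lambda$.

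\begin{enumerate}
\item[(i)] \emph{If $\Pi_1^\perp\Lambda\Pi_2^\perp=0$, then $\Lambda=0$.} For $j\ne j'$ the vector $v=e_j/\mu_j-e_{j'}/\mu_{j'}$ is orthogonal to $\mathbf 1$, so $\Lambda v\in\A_1$. Nonzero vectors in $\A_1$ have at least three nonzero entries. Hence $\Lambda v=0$ for all $j\ne j'$.
\item[(ii)] \emph{If $\Pi_1\Lambda\Pi_2^\perp=0$, then $\Lambda=0$.} Taking adjoints gives $\bar\Lambda\A_1\subseteq\C\mathbf 1$. If $\Lambda\ne0$, then $\bar\Lambda D\tilde\eta$ is a nonzero multiple of $\mathbf 1$, so $\Lambda$ is invertible. This contradicts $\dim\A_1\ge2$.
\end{enumerate}

Let $K=sK_1+tK_2$ solve \eqref{eq:skew}, and restrict to $|z|=1$, where $B_\nu=z^2\Pi_\nu+\Pi_\nu^\perp$. The operator $\hat K=BKB^{-1}$ is skew-symmetric and commutes with its square $-(D^2\oplus D^2)$. It therefore preserves each space $\C e_j\oplus\C e_j$, and has the form
\[
\hat K=\begin{bmatrix}i\diag(\tau_j)&\hat T\\-\hat T^T&i\diag(\tau_j')\end{bmatrix},\qquad \hat T=F+HC .
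\]
Here $\tau_j,\tau_j'$ are continuous real functions of $z$, and $F,H$ are complex diagonal matrices depending on $z$.

Write the upper right block of $K$ as $T'+T''C$, where $T'$ and $T''$ are complex linear. Each is a combination of $z$ and $z^{-1}$ with constant matrix coefficients. Since $\Pi_2$ commutes with $C$, we have $CB_2^{-1}=B_2C$. Therefore $F=B_1T'B_2^{-1}$ and $H=B_1T''B_2$. These are Laurent polynomials in $z$ with diagonal coefficients, and only the following exponents can occur in their blocks:
\[
\begin{array}{c|cccc}
 &\Pi_1(\cdot)\Pi_2&\Pi_1(\cdot)\Pi_2^\perp&\Pi_1^\perp(\cdot)\Pi_2&\Pi_1^\perp(\cdot)\Pi_2^\perp\\ \hline
F&-1,\ 1&1,\ 3&-3,\ -1&-1,\ 1\\
H&3,\ 5&1,\ 3&1,\ 3&-1,\ 1
\end{array}
\]
By (i) and the last column, only the exponents $\pm1$ occur in $F$ and $H$. By (ii) and the second column, the exponent $-1$ does not occur. So $F=z\diag(p)$ and $H=z\diag(q)$ for constant vectors $p,q$. The third column for $F$ and the first column for $H$ give
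\begin{equation}\label{eq:pq}
p\in\A_1,\qquad q\perp\A_1 .
\end{equation}

On $\C e_j$, the upper left block of the identity $\hat K\hat K^T=D^2\oplus D^2$ reads
\[
(\tau_j^2+|p_j|^2+|q_j|^2)\,v+2z^2p_jq_j\,\bar v=\alpha_j^2v\qquad(v\in\C).
\]
Hence $p_jq_j=0$ and $\tau_j^2$ is constant. Since $\hat K(-z)=-\hat K(z)$, the function $\tau_j$ is odd and vanishes somewhere on the circle. It is thus identically zero. Now $\hat T\hat T^T=D^2$ coordinate by coordinate, so $\hat T^T\hat T=D^2$, and the lower right block gives $\tau_j'=0$.

By \eqref{eq:pq}, $p=D\tilde\theta$ for some $\theta\in\A$. For each $k$ there are now two possibilities. Either $|\theta_k|=1$ and $q_{(k,l)}=0$ for all $l$, or $\theta_k=0$ and $|q_{(k,l)}|=|\alpha_{(k,l)}|$ for all $l$. To exclude the second, we use \eqref{eq:pq} in the form
\[
0=\langle D\tilde\eta,q\rangle=\sum_k\bar\eta_k\sum_l\mu_l\,\alpha_{(k,l)}\,q_{(k,l)} .
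\]
Indices of the first kind contribute nothing. By \eqref{eq:weights}, an index $k$ of the second kind contributes a term of modulus at least $(16-5-9)b^{2k}|\eta_k|$ and at most $30\,b^{2k}|\eta_k|$. If $k$ is the largest such index, the earlier terms have total modulus strictly less than
\[
\frac{30\,b^{2k}}{b^2-1}\max_{k'}|\eta_{k'}|\le2\,b^{2k}\min_{k'}|\eta_{k'}| ,
\]
so the sum cannot vanish. Therefore $q=0$, $\theta\in\A\cap\T^m$ and $K=K_\theta$. This proves the first assertion.

\paragraph{Two extra rows do not help.}
Let $\delta_j=1+\alpha_j^2(s^2+t^2)$ and $\delta=\prod_j\delta_j$. By \eqref{eq:square} we have $\prod_j(G-\delta_jI)=0$, so $\delta G^{-1}$ is polynomial. The $\delta_j$ are real, irreducible over $\C$, and pairwise nonproportional. The matrix $Z=I+K_\theta$, for any $\theta\in\T^m$, is a real rational factor of $G$. If $r(G)\le d+2$, Lemma \ref{lem:key} applies and $\pi$ must be constant. Then $r(G)=d$, and $\A\cap\T^m$ is nonempty by the first assertion. \qed

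\end{document}
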